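# Upper Confidence Reinforcement Learning with state-action equivalence: the minimax regret up to a universal constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Maillard and Asadi (2018) studied average-reward Markov Decision Processes (MDPs) whose state-action pairs fall into $C$ known classes, each sharing one ordered transition distribution. They proved a regret bound of order $D\sqrt{KCT\log(CT/\delta)}$, where $D$ is the diameter and $K$ bounds the supports. We determine the optimal regret for this problem up to a universal constant factor. For small $\delta$, long enough horizons and large enough state and action sets, it is

$$\sqrt{DCT\Big(\min\Big\{K,\ (T/C)^{1/3}\log^{2/3}\big(e+K(C/T)^{1/3}\big),\ \log(SA)\Big\}+\log\tfrac1\delta\Big)}.$$

Hence the best guarantee that is free of $S$ and $A$, as the original one is, has two regimes. It grows like $\sqrt D\,C^{1/3}T^{2/3}$, times an explicit logarithm, until $T\approx CK^3$, and like $\sqrt{DKCT}$ afterwards. The upper bounds are attained by optimistic algorithms that know neither $D$ nor $T$. The analysis avoids the usual $\log T$ loss by testing past optimistic solutions against the future trajectory.

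## 1 Introduction

Consider a finite MDP with $S$ states, $A$ actions, mean reward $\mu(z)\in[0,1]$ and next-state distribution $p_z$ for each pair $z=(s,a)$. In a grid-world, most pairs produce the same few probabilities, attached to different neighbors. A transition observed in one place is then informative about many others. Maillard and Asadi (2018) formalized this as follows.

**Definition 1 (Equivalence structure)** *An equivalence structure consists of a partition $\mathcal C$ of the pairs into $C$ classes and of injective* profile mappings *$\sigma_z:\{1,\dots,K\}\to\mathcal S$. On each class $c$ the mean reward is constant, and there is a non-increasing distribution $p_c$ on $\{1,\dots,K\}$ with $p_z(\sigma_z(i))=p_c(i)$ for all $z\in c$.*

Their main theorem says that a learner given $(\mathcal C,\sigma)$ can keep its regret below

$$17D\sqrt{CTK\log(C\sqrt T/\delta)}\tag{1}$$

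with probability $1-2\delta$, at all horizons. This bound does not involve the size of the MDP. Our goal is to find what should replace it. The answer uses the following quantity.

**Definition 2 (Effective dimension)** *For real $n\ge1$, let*

$$\kappa(n)=\min\big\{K,\ n^{1/3}\log^{2/3}(e+Kn^{-1/3})\big\},\qquad \kappa_T=\kappa(T/C).$$

**Remark 1** *The function $\kappa$ is non-decreasing, and $\kappa(n)/n^{1/3}$ is non-increasing. The minimax total variation error for estimating a non-increasing distribution on $K$ points is of order $\min\{1,\sqrt{\kappa(n)/n}\}$ (Birgé, 1987; Devroye and Reddad, 2019).*

**Literature overview** The closest work is Asadi et al. (2019), the conference version of the paper above. Its bound is also linear in $D$. Our setup is a linear mixture MDP of dimension $CK$, for which the rates of Wu et al. (2022) and Chae et al. (2024) correspond to $\tilde O(CK\sqrt{DT})$. Wan et al. (2024) study episodic MDPs driven by one shared noise distribution. Their lower bound uses a hypercube of actions, as ours does.

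Without structure, Fruit et al. (2020) obtain the leading term $\sqrt{DKSAT\log(T/\delta)\log T}$. Zhang and Ji (2019), Boone and Zhang (2024) and Zamir et al. (2026a) reach $\tilde O(\sqrt{DSAT})$, even with the bias span in place of $D$. These bounds are polynomial in $SA$ and carry extra logarithms. Such logarithms were removed for bandits by Audibert and Bubeck (2009), and for episodic tabular MDPs by Zamir et al. (2026b), through specially shaped bonuses.

We borrow several tools:

- Optimistic planning and the slow bandit in Appendix D follow Jaksch et al. (2010).
- Bounding a change of mean by a variance and a divergence follows Talebi and Maillard (2018) and Wang et al. (2024).
- Summing variances by telescoping squares follows Fruit et al. (2020).
- Constraining transitions along an estimated bias is an idea of Zhang and Ji (2019) and Boone and Zhang (2024). Using fresh samples for a frozen reference follows Zhang et al. (2020).

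**Outline and contribution** Section 2 fixes notation. Section 3 introduces the algorithm **C-HUCRL** and its regret bound, Theorem 1. In the leading term, $D$ becomes $\sqrt D$, $K$ becomes $\min\{\kappa_T,\log(SA)\}$, and the confidence term is added to the dimension instead of multiplying it. Section 4 gives a matching lower bound, Theorem 2. To our knowledge, the $T^{2/3}$ regime, the characterization up to constants, and the argument that removes $\log T$ are new. Proofs are in the appendices.

## 2 Setup and notations

We keep the assumptions under which (1) is stated. The MDP is communicating with diameter $D\ge1$. The learner knows $\mu$, $K$, $\mathcal C$ and $\sigma$, and interacts in a single stream $z_t=(s_t,a_t)$. The class of $z_t$ is $c_t$, and the *rank* observed at time $t$ is $\sigma_{z_t}^{-1}(s_{t+1})\sim p_{c_t}$.

**Definition 3 (Regret)** *With $g_\star$ the optimal gain, $\mathfrak R(T)=Tg_\star-\sum_{t\le T}\mu(z_t)$.*

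We write $qf$ and $V_q(f)$ for the mean and variance of $f$ under $q$, and $\mathrm{sp}(f)=\max f-\min f$. The Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_2\le\sqrt2$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. The optimal bias $h_\star$ satisfies $\mathrm{sp}(h_\star)\le D$ and

$$g_\star+h_\star(s)=\max_a\{\mu(s,a)+p_{s,a}h_\star\}.$$

**Estimating a profile** Given $n$ ranks, let $\hat p_n$ be their empirical distribution if $\kappa(n)=K$. Otherwise let $\hat p_n$ maximize the likelihood among non-increasing distributions on $\{1,\dots,K\}$ (the Grenander estimator).

**Lemma 1 (Profile concentration)** *There is a universal $\alpha_0\ge2$ such that, for $n$ i.i.d. draws from a non-increasing $p$ and all $x>0$,*

$$\mathbb P\big(H^2(\hat p_n,p)>\alpha_0(\kappa(n)+x)/n\big)\le4e^{-x}.$$

Appendix A derives this from standard empirical process results.

## 3 C-HUCRL: known classes and profiles

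Time is divided into *phases* $I_j=[2^j,2^{j+1})$, $j\ge0$. Set

$$\ell_j=\log\big(6C(j+2)^4/\delta\big),\qquad x_j=\ell_j+\log(SA).$$

Let $N_t(c)$ count the visits to $c$ before time $t$, and let $N^i_t(c)=N_t(c)-N_{2^i}(c)$. Let $n_t(c)$ and $n^i_t(c)$ be these counts rounded down to a power of two, with value $1$ for a zero count.

**Plausible transitions** For $t\in I_j$ and $z\in c$, the set $\mathcal P_t(z)$ consists of the distributions $q$ on $\mathcal S$ that satisfy two kinds of constraints.

(i) *A ball.* Let $\hat p_t(z)$ be the estimator of Lemma 1 on the first $n_t(c)$ ranks of $c$, mapped to states by $\sigma_z$. It is arbitrary if $c$ has not been visited. We require

$$H(q,\hat p_t(z))\le2\sqrt{\eta_t(c)},\qquad \eta_t(c)=\alpha_0\frac{\kappa(n_t(c))+\ell_j}{n_t(c)}.$$

(ii) *Slabs.* A reference function $f_i$, defined below, is frozen at the start of each phase $i\ge1$. For every $1\le i\le j$ with $N_t^i(c)\ge1$, let $\hat p^i_t(z)$ be the empirical distribution of the first $n^i_t(c)$ ranks of $c$ observed from time $2^i$ on, mapped by $\sigma_z$. We require

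$$|(q-\hat p^i_t(z))f_i|\le4\sqrt{\xi V_q(f_i)}+6\xi\,\mathrm{sp}(f_i),\qquad \xi=x_j/n^i_t(c).$$

If the resulting set contains no distribution with full support, we replace it by the whole simplex.

**Planning** (iii) An episode starts whenever a phase starts or one of the counts above reaches a power of two. The learner then computes $g\le1$ and $h$ such that, for all $s$,

$$0\le g+h(s)-\max_{a,\ q\in\mathcal P_t(s,a)}\{\mu(s,a)+qh\}\le2^{-j}.\tag{2}$$

It plays a maximizing action until the episode ends. Write $(g_t,h_t)$ for the solution in use at time $t$. The references are $f_i=h_{\tau_i}$, where $\tau_i$ minimizes $g_t$ over $I_{i-1}$.

**Definition 4 (C-HUCRL)** ***C-HUCRL** uses (i), (ii) and (iii). The variant **C-HUCRL**$_0$ omits (ii).*

**Remark 2** *The sets $\mathcal P_t(z)$ are compact and convex, so each backup is a convex program. To solve (2), let $V$ be the optimistic value function for a discount factor $\omega$, and take $h=\omega V$ and $g=(1-\omega)\max V$. The residual lies in $[0,(1-\omega)\mathrm{sp}(V)]$, and $\mathrm{sp}(V)$ is at most the finite diameter of the optimistic MDP. It therefore suffices to halve $1-\omega$ until (2) holds.*

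**Regret guarantee** Put $\ell=\log(C\log(4T)/\delta)$ and

$$d_T=\min\{\kappa_T,\log(SA)\}+\ell.$$

**Theorem 1 (Regret of C-HUCRL)** *Let $\delta\in(0,1/2]$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $T\ge C$.*

*(a) For **C-HUCRL**,*
$$\mathfrak R(T)\lesssim\sqrt{DCT\,d_T}+D^2C(\kappa_T+\ell)\log^2(2T).$$

*(b) For **C-HUCRL**$_0$,*
$$\mathfrak R(T)\lesssim\sqrt{DCT(\kappa_T+\ell)}+DC(\kappa_T+\ell)\log(2T).$$

The proof is in Appendix C. A standard variance analysis pays once for every doubling of every count, which puts $\log T$ under the square root. We use instead that the left inequality in (2) holds for *all* pairs. A solution from the previous phase can thus be evaluated along the trajectory of the current phase. If that trajectory exploited classes that used to be far more uncertain, the old optimistic gain must have been large. The excess of that gain over $g_\star$ is itself controlled by the analysis of the previous phase. This yields a contracting recursion whose leading term pays for only a constant number of doublings per class and phase.

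## 4 A matching lower bound

Let $\underline d=\min\{\kappa_T,\log A\}+\log(1/\delta)$.

**Theorem 2 (Lower bound)** *There are universal constants $\alpha_1>0$ and $\alpha_2\ge1$ with the following property. Suppose that*

$$C\ge5,\quad K\ge2,\quad D\ge16\log_2C,\quad \min\{S,A\}\ge DCK,\quad \delta\le\tfrac1{64},\quad T\ge\alpha_2DC\underline d .$$

*For every learner given $(\mathcal C,\sigma,\mu,D,T,\delta)$, there is an MDP with at most $S$ states, $A$ actions and $C$ classes, with supports of size at most $K$ and diameter at most $D$, on which*

$$\mathbb P\Big(\mathfrak R(T)\ge\alpha_1\sqrt{DCT\,\underline d}\Big)>\delta.$$

The proof is in Appendix D. In the usual hard instances, the learner makes one informative decision about every $D$ steps. This leaves $T/(DC)$ samples per class, and the corresponding dimension $\kappa(T/(DC))$ is too small. We instead let the learner steer a random walk on about $\sqrt D$ positions, so that every step is informative.

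Let $\mathfrak R^\star_\delta$ be the smallest regret that some learner guarantees, with probability $1-\delta$, on all MDPs within the size limits of Theorem 2.

**Corollary 1 (Minimax regret)** *Assume the conditions of Theorem 2 and $\underline d\ge\log(C\log(4T))$. The latter holds, for example, if $\delta\le1/(C\log(4T))$.*

*(a) If $A\ge S$ and $T\ge D^3C(\kappa_T+\ell)^2\log^4(2T)$, then*
$$\mathfrak R^\star_\delta\asymp\sqrt{DCT\big(\min\{\kappa_T,\log(SA)\}+\log(1/\delta)\big)}.$$

*(b) If $S$ and $A$ are unrestricted and $T\ge DC(\kappa_T+\ell)\log^2(2T)$, then*
$$\mathfrak R^\star_\delta\asymp\sqrt{DCT\log(1/\delta)}+\begin{cases}\sqrt D\;T^{2/3}\big(C\log(eCK^3/T)\big)^{1/3}&\text{if }T\le CK^3,\\[2pt] \sqrt{DKCT}&\text{if }T\ge CK^3.\end{cases}$$

**Proof of Corollary 1:** The horizon conditions make the first terms of Theorem 1 dominant. The other conditions give $d_T\asymp\underline d$ in (a) and $\kappa_T+\ell\asymp\underline d$ in (b). Apply Theorem 2 and expand $\kappa_T$. □

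**Remark 3** *Up to logarithmic factors, the horizon condition in (a) asks that $T/C\ge\min\{D^3K^2,D^9\}$. It does not involve $S$ or $A$, and each of the three terms in the minimum of the abstract can be the active one.*

## Conclusion

Under a known equivalence structure, each class costs as much as $\min\{\kappa_T,\log(SA)\}$ free parameters. The ordering in Definition 1 has statistical value, since it lowers $K$ to $\kappa_T$ however large the MDP is.

Three gaps remain. For constant $\delta$, the upper bound has an extra additive $\log(C\log T)$ in the dimension. When $A$ is much smaller than $S$, the lower bound gives $\log A$ instead of $\log(SA)$. Finally, we do not claim that the second terms in Theorem 1 are optimal.

## A Concentration of ordered distributions

**Proof of Lemma 1:** Suppose first that $\kappa(n)=K$. Agrawal (2020, Theorem I.3) gives $\mathbb E\exp(\frac n2\mathrm{KL}(\hat p_n\|p))\le2^{K-1}$. The claim follows from $H^2\le\mathrm{KL}$ and Markov's inequality.

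Otherwise, let $\mathcal E(u)$ be the logarithm of the least number of brackets of $\ell_2$-width $u$ covering the square roots of the non-increasing distributions. We use two published results.

- Wong and Shen (1995, Theorem 1): there are universal $\beta_1\ge2$ and $\beta_2,\beta_3>0$ such that, if $\int_0^{\sqrt2\epsilon}\mathcal E(u/\beta_1)^{1/2}du\le\beta_2\sqrt n\,\epsilon^2$, the maximum likelihood estimator satisfies $\mathbb P(H(\hat p_n,p)\ge\epsilon)\le4e^{-\beta_3n\epsilon^2}$.
- Van der Vaart and Wellner (1996, Theorem 2.7.5): monotone functions with values in $[0,1]$ have $L_2(Q)$ bracketing entropy $\lesssim1/u$ at width $u$, uniformly over probability measures $Q$.

We claim that $\mathcal E(u)\lesssim u^{-1}\log(e+uK)$ for $u\le1$. Let $m=\lceil1/u\rceil$, and pad with zeros so that $K\ge m$. Let $y$ be the square root of a non-increasing distribution.

*Coordinates $i\le m$.* The integers $k_i=\lfloor m^{3/2}y_i\rfloor$ determine a bracket of width $1/m\le u$. The vector $(k_i+m-i)_{i\le m}$ is strictly decreasing. Attach a unit cube to each of its $m!$ permutations. As $k$ varies, all these cubes are disjoint and lie in the Euclidean ball of radius $2m^{3/2}$. Comparing volumes, there are at most $(2\sqrt{2\pi e}\,m)^m/m!\le23^m$ possible vectors $k$.

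*Coordinates $i>m$.* Let $\phi(i)=\sqrt i\,y_i\in[0,1]$ and $G=1+\sum_{m<i\le K}1/i\lesssim\log(e+uK)$. Since $\phi(i+1)-\phi(i)\le y_i/(2\sqrt i)$, the upward variation of $\phi$ is at most $\sqrt G/2$. So $\phi$ is a difference of two monotone functions with values in $[0,2\sqrt G]$. Bracket each to width $u/\sqrt G$ in $L_2(Q)$, where $Q(i)\propto1/i$. This costs entropy $\lesssim G/u$ and brackets $(y_i)_{i>m}$ to $\ell_2$-width $2u$. Rescaling $u$ proves the claim.

We may assume $\epsilon\le\sqrt2$. The entropy integral is then $\lesssim\sqrt{\epsilon\log(e+\epsilon K)}$, so it suffices that $n\epsilon^3$ exceed a large multiple of $\log(e+\epsilon K)$. Take $\epsilon^2=\alpha_0(\kappa(n)+x)/n$, and put $v=\epsilon n^{1/3}$ and $\Lambda=\log(e+Kn^{-1/3})$. Then $v^2\ge\alpha_0\Lambda^{2/3}$, whence

$$\log(e+\epsilon K)\le\Lambda+v\le2v^3/\alpha_0=2n\epsilon^3/\alpha_0.$$

A large enough $\alpha_0$ concludes the proof. □

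## B Variance inequalities

**Lemma 2** *Let $\mathrm{sp}(f)\le B$ and $H=H(p,q)$. Then:*

*(a) $|(q-p)f|\le2H\sqrt{V_p(f)}+BH^2$.*

*(b) $|\sqrt{V_q(f)}-\sqrt{V_p(f)}|\le BH$.*

*(c) For each $r>0$ there is $q'$ with $H^2(p,q')\le r$ and $(q'-p)f\ge\sqrt{rV_p(f)}-Br$.*

**Proof of Lemma 2:** Let $\bar f=f-pf$ and $v=V_p(f)$. For (a), apply the identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ to $\bar f$ and use Cauchy–Schwarz. For (b), note that $\sqrt{V_q(f)}\le\|\sqrt q\,\bar f\|_2\le\sqrt v+BH$, and exchange $p$ and $q$.

For (c), take $q'=p(1+\theta\bar f)$ with $\theta=\min\{\sqrt{r/v},1/B\}$. Then $H^2(p,q')\le\theta^2v\le r$, and $(q'-p)f=\theta v\ge\sqrt{rv}-Br$. □

We use the following form of Freedman's (1975) inequality. For martingale differences $|\zeta_t|\le b$ and a fixed $\theta\in(0,1/b]$, with probability at least $1-e^{-x}$ all partial sums satisfy

$$\textstyle\sum\zeta_t\le\theta\sum\mathbb E_t[\zeta_t^2]+x/\theta.\tag{3}$$

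From now on write $p_t=p_{z_t}$, $V_t=V_{p_t}$ and $\Delta_t(f)=f(s_t)-p_tf$.

**Lemma 3** *Let $(\phi_t)_{t\in I_j}$ be predictable functions of span at most $B$, unchanged within each of $m$ consecutive blocks of time. Let $U=\sum_{I_j}V_t(\phi_t)$ and $\Delta_t=\Delta_t(\phi_t)$. With probability at least $1-4e^{-x}$,*

$$\Big|\sum_{I_j}\Delta_t\Big|\le\frac UB+B(m+x),\qquad U\le4B\min\Big\{\sum_{I_j}(\Delta_t)_+,\sum_{I_j}(\Delta_t)_-\Big\}+16B^2(m+x).$$

**Proof of Lemma 3:** Shift each $\phi_t$ to have minimum $0$. For the first bound, telescope within blocks and apply (3) to $\pm(\phi_t(s_{t+1})-p_t\phi_t)$ with $\theta=1/B$. For the second, write

$$V_t(\phi_t)=[p_t\phi_t^2-\phi_t^2(s_{t+1})]+[\phi_t^2(s_{t+1})-\phi_t^2(s_t)]+[\phi_t^2(s_t)-(p_t\phi_t)^2].$$

The first bracket is a martingale difference with variance at most $4B^2V_t(\phi_t)$. By (3) with $\theta=1/(8B^2)$, it sums to at most $U/2+8B^2x$. The second sums to at most $B^2m$. The third is at most $2B(\Delta_t)_+$. Rearrange, and repeat with $B-\phi_t$. □

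## C Regret analysis of C-HUCRL

We prove Theorem 1(a), and obtain (b) at the end. Let $w=\lceil\log_2D\rceil$, so that $D\le2^w<2D$.

**The good event** Given the history up to a fixed time, the later ranks of a class are i.i.d. We complete them with fictitious draws if the class stops being visited. For every $j$, we require the following.

1. Lemma 1 holds with $x=\ell_j$, for every class and every power of two $n\le2^j$.
2. For every pair $z$, every $1\le i\le j$ and every power of two $n\le2^j$, the empirical distribution $\hat p$ in (ii), built from $n$ ranks, satisfies Bernstein's inequality: $|(\hat p-p_z)f_i|\le\sqrt{2\xi V_{p_z}(f_i)}+\xi\,\mathrm{sp}(f_i)$, where $\xi=x_j/n$. Since $f_i$ is determined by time $2^i$, each such inequality fails with probability at most $2e^{-x_j}$.
3. Lemma 3 holds with $B=2D$ and $x=\ell_j$ for $h_\star$, $h_t-h_\star$, $f_j-h_\star$ and $f_{j-w}-h_\star$, whenever these are defined. A function whose span exceeds $2D$ is replaced by $0$ here.
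4. Inequality (3) holds on $I_j$ for $\zeta_t=p_th_\star-h_\star(s_{t+1})$, with $x=\ell_j$ and $\theta=\min\{1/D,\sqrt{\ell_j/(D2^j)}\}$.

The total failure probability is at most $\sum_j(4C(j+1)+2j(j+1)+17)e^{-\ell_j}\le\delta$. The rest of the argument is deterministic on this event.

**Shape of the plausible sets** For $t\in I_j$, let $r_t(c)=\min\{\eta_t(c),x_j/n_t(c)\}$. Then for $z\in c$,

$$\{q:H^2(q,p_z)\le r_t(c)\}\subset\mathcal P_t(z)\subset\{q:H^2(q,p_z)\le9\eta_t(c)\}.\tag{4}$$

The triangle inequality gives the right inclusion and shows that any $q$ in the left set satisfies (i). Such a $q$ also has $H^2(q,p_z)\le\xi$ for every slab. With $B=\mathrm{sp}(f_i)$, Lemma 2(a,b) gives

$$|(q-\hat p^i_t(z))f_i|\le(2+\sqrt2)\sqrt{\xi V_{p_z}(f_i)}+2B\xi\le4\sqrt{\xi V_q(f_i)}+6B\xi,$$

so $q$ satisfies (ii). In particular, the replacement by the simplex never occurs.

By (2) and (4), $g_t+h_t(s)\ge\mu(s,a)+p_{s,a}h_t$ for all pairs. Summing along an optimal policy gives $g_t\ge g_\star$. Summing along a fastest route between two states gives $\mathrm{sp}(h_t)\le g_tD\le D$. So no function is replaced by $0$ in item 3.

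Abbreviate $\eta_t=\eta_t(c_t)$, $r_t=r_t(c_t)$, $n^i_t=n^i_t(c_t)$ and $v_t=V_t(h_\star)$. Let $q_t$ be the maximizer in (2) at time $t$, and let $b_t=|(q_t-p_t)h_t|$. Lemma 2(a) gives

$$b_t\lesssim\sqrt{\eta_tv_t}+\sqrt{\eta_tV_t(h_t-h_\star)}+D\eta_t.\tag{5}$$

Moreover, for each $1\le i\le j$,

$$b_t\lesssim\sqrt{\min\{\eta_t,x_j/n^i_t\}\,v_t}+\sqrt{\eta_tV_t(h_t-h_\star)}+\sqrt{\eta_tV_t(f_i-h_\star)}+D\eta_t.\tag{6}$$

To see this, let $\xi=x_j/n^i_t$. If $\xi>\eta_t$, use (5). If $\xi\le\eta_t$ and the slab is absent, then $\eta_t\ge1$, and $b_t\le D$ suffices. Otherwise the slab, item 2 and Lemma 2(b) give $|(q_t-p_t)f_i|\lesssim\sqrt{\xi V_t(f_i)}+D\eta_t$. Add Lemma 2(a) for $h_t-f_i$, and use the triangle inequality for standard deviations.

**Counting** Fix $T\ge C$ and $J=\lfloor\log_2T\rfloor$, and consider phases $j\le J$. Note that $\ell_J\lesssim\ell$. Let $\bar N_c=\max\{1,N_{2^{J+1}}(c)\}$, so that $\sum_c\bar N_c\le3T$. By Remark 1, $\kappa(n)\le\kappa_T(1+nC/T)$, hence $\sum_c\kappa(\bar N_c)\le4C\kappa_T$. With $\lambda_c=\min\{\alpha_0(\kappa(\bar N_c)+\ell_J),x_J\}$, we get

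$$r_t(c)\le\lambda_c/n_t(c),\qquad\textstyle\sum_c\lambda_c\lesssim Cd_T.\tag{7}$$

Let $m_j$ be the number of episodes in phase $j$, and define

$$W_j=\sum_{I_j}\eta_t,\qquad Z_j=D(W_j+m_j+\ell_j),\qquad R_j=\sqrt{DCd_T2^j},\qquad Y_j=Z_j+\sum_{I_j}b_t.$$

A class is visited at most $2n$ times while $n_t(c)=n$, and each count passes through at most $J+1$ powers of two. Therefore

$$\sum_{j\le J}W_j\lesssim C(\kappa_T+\ell)(J+1),\qquad\sum_{j\le J}m_j\lesssim C(J+1)^2.\tag{8}$$

**Control of the gaps** Let $\gamma_t=g_\star+h_\star(s_t)-\mu(z_t)-p_th_\star\ge0$. Then $\Delta_t(h_\star)\ge-1$, and Lemma 3 gives

$$\textstyle\sum_{I_j}v_t\lesssim D2^j+D^2\ell_j.\tag{9}$$

Subtracting the definition of $\gamma_t$ from the right inequality of (2) gives

$$\Delta_t(h_t-h_\star)\le b_t+2^{-j}-(g_t-g_\star)-\gamma_t.$$

The positive parts of the left side sum to at most $Y_j$. The second bound of Lemma 3, and then the first, yield

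$$\sum_{I_j}V_t(h_t-h_\star)\lesssim DY_j,\qquad\sum_{I_j}(g_t-g_\star+\gamma_t)\lesssim Y_j.\tag{10}$$

In particular $g_{\tau_i}-g_\star\lesssim2^{-i}Y_{i-1}$, by the choice of $\tau_i$.

**Past solutions along the current trajectory** Let $1\le i\le j$ and $t\in I_j$. Apply the left inequality of (2), as solved at time $\tau_i$, to the pair $z_t$. By (4), every $q$ with $H^2(q,p_t)\le r_{\tau_i}(c_t)$ satisfies

$$\Delta_t(f_i-h_\star)\ge(q-p_t)f_i-(g_{\tau_i}-g_\star)-\gamma_t.\tag{11}$$

Take $q=p_t$ and apply Lemma 3 and (10). For $i=j$, and also for $i=j-w$ when $j>w$,

$$\textstyle\sum_{I_j}V_t(f_i-h_\star)\lesssim D(2^{j-i}Y_{i-1}+Y_j).\tag{12}$$

A better choice of $q$ in (11) gives the main step of the proof.

**Lemma 4** *For $1\le j\le J$ and every $\varepsilon\in(0,1]$,*

$$\sum_{I_j}\sqrt{r_tv_t}\lesssim\varepsilon(Y_{j-1}+Y_j)+(R_j+Z_j)/\varepsilon.$$

**Proof of Lemma 4:** Let $F$ be the set of $t\in I_j$ with $r_t\le\varepsilon^2r_{\tau_j}(c_t)$.

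*Steps in $F$.* Use (11) with $i=j$. For $t\in F$, take $q$ from Lemma 2(c) with $f=f_j$ and $r=r_t/\varepsilon^2$. For $t\notin F$, take $q=p_t$. Sum over $I_j$, and bound $\sum\Delta_t(f_j-h_\star)$ by Lemma 3 and (12). This gives

$$\sum_{t\in F}\Big(\varepsilon^{-1}\sqrt{r_tV_t(f_j)}-\varepsilon^{-2}Dr_t\Big)\lesssim Y_{j-1}+Y_j.$$

Since $r_t\le\eta_t$, it follows that $\sum_F\sqrt{r_tV_t(f_j)}\lesssim\varepsilon(Y_{j-1}+Y_j)+Z_j/\varepsilon$. By Cauchy–Schwarz and (12),

$$\textstyle\sum_F\sqrt{r_tV_t(f_j-h_\star)}\lesssim\sqrt{Z_j(Y_{j-1}+Y_j)}\le\varepsilon(Y_{j-1}+Y_j)+Z_j/\varepsilon.$$

Adding the two estimates bounds $\sum_F\sqrt{r_tv_t}$.

*Steps outside $F$.* Let $n=n_t(c)$ and $n'=n_{\tau_j}(c)\le n$. Remark 1 and $\ell_j\le2\ell_{j-1}$ give $r_t(c)\le2(n'/n)^{2/3}r_{\tau_j}(c)$. So a visit to $c$ outside $F$ has $1\le n/n'\le(2/\varepsilon^2)^{3/2}$. This leaves $\lesssim1/\varepsilon$ possible powers of two $n$, each contributing at most $2\lambda_c$ to $\sum r_t$. By (7),

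$$\textstyle\sum_{I_j\setminus F}r_t\lesssim\min\{Cd_T/\varepsilon,\ W_j\}.$$

Cauchy–Schwarz and (9) then give $\sum_{I_j\setminus F}\sqrt{r_tv_t}\lesssim R_j/\sqrt\varepsilon+D\sqrt{\ell_jW_j}\le R_j/\varepsilon+Z_j$. □

**The recursion** Suppose first that $j\le w$. Then (9) gives $\sum_{I_j}v_t\lesssim D^2\ell_j$. By (5) and (10), $Y_j\lesssim Z_j+\sqrt{Z_jY_j}$, so $Y_j\lesssim Z_j$.

Now let $j>w$ and $i=j-w$. We split the steps of $I_j$ into two groups.

If $N_t(c_t)\ge2N_{2^i}(c_t)$, use (6) with reference $i$. Here $n^i_t\ge n_t(c_t)/2$, so the first term of (6) is at most $\sqrt{2r_tv_t}$.

For the other steps, use (6) with reference $j$. Those in class $c$ are the first $k_c$ visits to $c$ in the phase, where $k_c\le N_{2^i}(c)$. Hence $\sum_ck_c\le2^j/D$. At the $k$-th such visit, $n^j_t\ge k/2$. Since $v_t\le D^2$, the first terms of (6) sum to at most

$$\sum_c\sum_{k\le k_c}D\sqrt{2\lambda_c/k}\lesssim D\Big(\sum_c\lambda_c\sum_ck_c\Big)^{1/2}\lesssim R_j.$$

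Put $\bar Y_j=Y_j+Y_{j-1}+Y_{j-w-1}$. By Cauchy–Schwarz, (10), (12) and $2^w<2D$, the remaining terms of (6) sum to $\lesssim\sqrt{DZ_j\bar Y_j}+Z_j$. Together with Lemma 4, this gives a universal $\alpha\ge1$ such that

$$Y_j\le\alpha\varepsilon\bar Y_j+\frac\alpha\varepsilon(R_j+DZ_j).$$

Choose $\varepsilon=1/(6\alpha)$ and sum over $j$. The terms $\bar Y_j$ contribute at most $\frac12\sum_{j\le J}Y_j$, so

$$\textstyle\sum_{j\le J}Y_j\lesssim\sum_{j\le J}(R_j+DZ_j).\tag{13}$$

**Final control** By the definition of $\gamma_t$,

$$\mathfrak R(T)\le\sum_{t\le T}\gamma_t+\sum_{t\le T}\big(p_th_\star-h_\star(s_{t+1})\big)+D.$$

The first sum is $\lesssim\sum_{j\le J}Y_j$ by (10). By item 4 and (9), phase $j$ contributes $\lesssim\sqrt{D2^j\ell_j}+D\ell_j\lesssim R_j+Z_j$ to the second. Since $\sum_{j\le J}R_j\lesssim\sqrt{DCTd_T}$, part (a) follows from (8) and (13).

For part (b), drop item 2, set $x_j=\infty$, and read $d_T$ as $\kappa_T+\ell$. Then $r_t=\eta_t$ and $\sum_{j\le J}m_j\lesssim C(J+1)$. For $j\ge1$, the bounds (5) and (10) and Lemma 4 directly give $Y_j\lesssim\varepsilon(Y_{j-1}+Y_j)+(R_j+Z_j)/\varepsilon$. So (13) holds with $Z_j$ in place of $DZ_j$, and the final control is unchanged. □

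## D Lower bound (proof of Theorem 2)

Let $k=\min\{\kappa_T,\log A\}$. We prove lower bounds of order $\sqrt{DCT\log(1/\delta)}$ and $\sqrt{DCTk}$ separately, and take the larger. For the second we may assume that $k$ exceeds a large universal constant, since otherwise the first suffices. Within each family of MDPs below, $\mathcal C$, $\sigma$ and $\mu$ are the same for all members.

### D.1 The confidence term

This is a standard change of measure, as in Gerchinovitz and Lattimore (2016).

Let $L=\lfloor D/10\rfloor$ and $M=C-2$. A hub with reward $0$ has $M$ actions, each forming its own class. A *success* leads to a deterministic path of $L$ states with reward $1$. A failure leads to such a path with reward $0$. Both paths return to the hub, and they account for two more classes.

The horizon meets $N=\lceil T/(L+1)\rceil$ rounds. Let $\epsilon^2=M\log(1/\delta)/(24N)$. For large $\alpha_2$, we have $\epsilon\le1/8$ and $\epsilon N\ge4$. Under $\mathbb P_0$ all actions succeed with probability $1/4$. Under $\mathbb P_a$ the probability for action $a$ is raised to $1/4+\epsilon$. The diameter is at most $L+4(L+1)\le D$.

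Let $E$ be the event of at most $N/4+1$ successes. The median of a binomial is at most its mean rounded up, so $\mathbb P_0(E)\ge1/2$. Let $a$ be the action played least in expectation under $\mathbb P_0$. By data processing and the chain rule,

$$\tfrac12\log\frac1{\mathbb P_a(E)}-\log2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{6N\epsilon^2}M=\tfrac14\log\frac1\delta.$$

Thus $\mathbb P_a(E)\ge\sqrt\delta/4\ge2\delta$. On $E$, the regret in this MDP is at least

$$L(N-1)(\tfrac14+\epsilon)-L(\tfrac N4+1)\ge L(\epsilon N-2)\gtrsim\sqrt{DCT\log(1/\delta)}.$$

### D.2 The dimension term

Let $b$ be the largest integer with $2^{b+1}+1\le C$, so that $C/4\le2^b\le C/2$. Set

$$m=\lfloor k/36\rfloor,\quad n=T/2^b,\quad\beta=10^{-6},\quad\epsilon=\beta\sqrt{m/n},\quad L=\lfloor\sqrt D/2\rfloor.$$

The assumptions give $\epsilon\le\beta$, $L\epsilon\le1$ and $b\le L^2\le T$.

**A hypercube of profiles** This is a variant of the Assouad families used by Birgé (1987) and Devroye and Reddad (2019). Let $l_i=\lceil e^{3\epsilon i}\rceil$ and $R=\lceil e^{3\epsilon m}\rceil$. Lay out consecutive blocks $B_1^+,\dots,B_m^+,B_1^-,\dots,B_m^-$, with $|B_i^+|=l_i$ and $|B_i^-|=Rl_i$. Let the weights $w_i\propto l_ie^{-3\epsilon i}$ sum to one, so that $w_i\le2/m$.

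For $\theta\in\{\pm1\}^m$, let $P_\theta$ spread mass $w_i(1\pm\epsilon\theta_i)/2$ uniformly over $B_i^\pm$. Without the factors $1\pm\epsilon\theta_i$, the mass per point drops by a factor of at least $e^{3\epsilon}>\frac{1+\epsilon}{1-\epsilon}$ from each block to the next. So every $P_\theta$ is non-increasing.

An *outcome* is a point drawn from $P_\theta$ together with an independent fair bit. There are at most $12me^{6\epsilon m}$ outcomes, and we check that this is at most $K$. Put $y=K(C/T)^{1/3}$ and $\Lambda=\log(e+y)$. Then $\epsilon m\le\beta\sqrt{\kappa_T^3C/T}\le\beta\Lambda$, and

$$e^{6\epsilon m}\le\sqrt{e+y}\le3\max\{1,y\Lambda^{-2/3}\}=3K/\kappa_T.$$

The middle inequality is immediate for $y\le6$, and follows from $\Lambda^{2/3}\le\sqrt y$ for $y\ge6$. Since $36m\le\kappa_T$, the claim follows.

**The MDP** A state consists of a position $x\in\{1,\dots,2L\}$, a context $u\in\{0,1\}^b$, and the last outcome. Each context has an unknown vector $\theta_u\in\{\pm1\}^m$. There are two kinds of actions.

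- A *play* $a\in\{\pm1\}^m$ earns $\mathbb I\{x>L\}$ and draws an outcome using $P_{\theta_u}$. If the point lies in $B_i^\pm$, the position moves by $\pm a_i$, staying put if it would leave its range. The context drops its oldest bit and appends the new one. The outcome is recorded, so distinct outcomes lead to distinct states.
- A *jump* names another state and earns $0$. It reaches that state with probability $1/(4L^2)$, and otherwise leaves the state unchanged.

Plays are grouped into classes by context and reward, and all jumps form one class. This gives $2^{b+1}+1\le C$ classes. There are at most $DCK/2\le S$ states and at most $2^m+DCK/2\le A$ actions. The jumps make the diameter at most $4L^2\le D$.

Always playing $a=\theta_u$ makes the position a walk with upward probability $(1+\epsilon)/2$. Its stationary weights are proportional to $(\frac{1+\epsilon}{1-\epsilon})^x$. Therefore

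$$g_\star\ge\tfrac12+\tfrac12\tanh(L\operatorname{artanh}\epsilon)\ge\tfrac12+L\epsilon/3.\tag{14}$$

**The drift available to the learner** Draw all the $\theta_u$ independently and uniformly. Conditional expectations below are taken under this mixture, given the learner's history. Generate the points of each context, and the fair bits, in advance as separate sequences.

Let $\Sigma_{u,i}(s)$ be the number of points in $B_i^+$ minus the number in $B_i^-$, among the first $s$ points of context $u$. After $s$ plays in that context, the posterior mean of $\theta_{u,i}$ is $\tanh(\Sigma_{u,i}(s)\operatorname{artanh}\epsilon)$. Hence the conditional mean $\nu_t$ of the next attempted move satisfies

$$|\nu_t|\le\epsilon Q_u(s),\qquad Q_u(s)=\min\Big\{1,\ 2\epsilon\sum_iw_i|\Sigma_{u,i}(s)|\Big\}.$$

Given $\theta$, the walk $\Sigma_{u,i}$ has increments of mean $\pm\epsilon w_i$ and variance at most $w_i$. Let $Q_u=\max_{s\le100n}Q_u(s)$. Doob's inequality gives

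$$\mathbb EQ_u\le2\epsilon\big(200n\epsilon/m+20\sqrt{2n/m}\big)\le400\beta^2+57\beta\le10^{-4}.$$

Next we limit how often a context can be visited. Let $O_u$ count the windows equal to $u$ among the first $T$ bits. Two windows at distance $d<b$ both equal $u$ with probability at most $2^{-b-d}$. Thus $\mathbb EO_u^2\le3n+n^2\le4n^2$, and

$$\mathbb E(O_u-100n)_+\le\mathbb EO_u^2/(400n)\le n/100.$$

Let $G$ be the number of successful jumps. Exclude the first $b$ plays after the start and after each successful jump. At every other play, the context is the window of the last $b$ bits, so at most $O_u$ of these plays have context $u$. Consequently

$$\sum_{\text{plays}}|\nu_t|\le\epsilon\big(\Xi+b(G+1)\big),\qquad\Xi=\sum_u\big[100nQ_u+(O_u-100n)_+\big],\qquad\mathbb E\,\Xi\le\frac T{50}.\tag{15}$$

**From drift to reward** Define $\phi(1)=0$ and $\phi(x+1)-\phi(x)=\min\{x,2L-x\}$, so that $0\le\phi\le L^2$. Write $\phi_t$ for its value at the position occupied at time $t$. At a play from position $x$, including the two end positions,

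$$\mu(z_t)+\mathbb E_t[\phi_{t+1}-\phi_t]=\frac12+\nu_t\,\frac{\min\{x,2L-x\}+\min\{x-1,2L-x+1\}}2\le\frac12+L|\nu_t|.$$

Sum over plays and telescope $\phi$ between successful jumps, which costs at most $L^2(G+1)$. Then use (15) and $L\epsilon b\le L^2$. With $N'$ the number of attempted jumps, we obtain

$$\sum_{t\le T}\mu(z_t)\le\frac T2+L\epsilon\,\Xi+2L^2+\mathcal M,\qquad\mathcal M=\sum_{\text{plays}}\big(\phi_{t+1}-\mathbb E_t\phi_{t+1}\big)+2L^2G-\frac{N'}2.$$

The term $\mathcal M$ is a martingale whose increments have conditional variance at most $L^2$, at plays and at jumps. By the Markov and Chebyshev inequalities, $\Xi\le T/10$ and $\mathcal M\le2L\sqrt T$ hold together with probability at least $1-\frac15-\frac14>\frac12$. On this event, (14) gives

$$\mathfrak R(T)\ge\frac{L\epsilon T}5-4L\sqrt T=L\sqrt T\Big(\frac\beta5\sqrt{m2^b}-4\Big)\gtrsim\sqrt{DCTk},$$

because $k$ is large. Some fixed choice of $(\theta_u)$ therefore suffers this regret with probability greater than $1/2$. □

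**Remark 4** *Maillard and Asadi (2018) take $\mathcal C$ to be the coarsest valid partition and assume no ties within a profile. Both families above can be made to comply. Shift the known rewards of different classes by distinct tiny amounts, and break ties by a tiny known tilt inside each block. The diameter bounds are unaffected. The gain and the law of the first $T$ steps change by arbitrarily little, uniformly over learners.*
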